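# Sharp Forms of Lorden's False Alarm Inequality under Markov Setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting a one-sided test of level $\alpha$ at every sample gives a change detector. Its mean time to false alarm is at least $1/\alpha$ for memoryless sources, while the bound used for Markov sources is about $1/(2\alpha)$. In this work we determine how much of this loss is real. For every source driven by a reversible Markov chain the mean is at least $3/(4\alpha)$, and for every source with $K$ states it is at least $(K+1)/(2K\alpha)$. Both bounds are attained. For a given finite chain and all small $\alpha$, the least possible mean is exactly $1/\alpha$ minus the mixing time. We also give a spectral gap bound with the optimal coefficient.

## I. Introduction

Many change detectors are built by repeating a sequential hypothesis test, beginning with Page's CUSUM test [1]. Lorden [2] analysed this construction in general. He showed that if a one-sided test stops wrongly with probability at most $\alpha$, then for a memoryless source the resulting detector has mean time to false alarm at least $1/\alpha$. Bansal and Papantoni-Kazakos [3] extended the result to stationary ergodic sources, with the weaker bound $\frac12(1+1/\alpha)$.

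Jacob and Bansal [4] applied Lorden's construction to a test based on a universal code, and Malik and Bansal [5] added an empirical estimate of the pre-change distribution. Gulaguli, Singh and Bansal [6] carried this test over to Markov sources. Since they rely on [3], their false alarm guarantee is about half of the one in [5]. This raises a question: does Markov memory really cost a factor of two, and if not, what does it cost?

Lai [7] and Shin, Ramdas and Rinaldo [8] avoid the loss by using statistics that remain valid conditionally on the past. This is a stronger requirement than having level $\alpha$. Fuh [9] analyses the likelihood ratio CUSUM for hidden Markov models. Ramdas [10] recently showed that the factor $\frac12$ is sharp if one knows only that an alarm by time $n$ has probability at most $n\alpha$. For an arbitrary level $\alpha$ test on a Markov source, we know of no earlier sharp bound.

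The closest results concern alarms triggered by a single transition of a continuous-time chain. Aldous and Shepp [11] proved that an absorption time with $K$ transient states has squared coefficient of variation at least $1/K$. Pietzonka and Coghi [12] bounded the same quantity for the time between marked transitions. For reversible chains their bounds are $\frac12$ in general and $1$ for symmetric marking. Through the formula for the mean residual waiting time, these values correspond to the constants $(K+1)/(2K)$, $\frac34$ and $1$ below. Those results do not cover sequential tests, which read overlapping stretches of unbounded length. Adding the memory of the test to the state destroys both reversibility and the bound on the number of states.

In this paper, we answer the question for arbitrary tests.

| Chain driving the source | Lower bound on mean time to false alarm | Sharpness |
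|---|---|---|
| Reversible, any state space | $\dfrac{3}{4\alpha}$ | attained for all $\alpha\le\frac12$ |
| Stationary law $\pi$ | $\dfrac{1+\sum_x\pi(x)^2}{2\alpha}$ | attained for each finite $\pi$ and $\alpha\le\min\pi$ |
| Finite, mixing time $\mathcal H$ | $\dfrac1\alpha-\mathcal H$ | attained for each chain and all small $\alpha$ |
| Poincaré constant $R<1/\alpha$ | $\dfrac1\alpha-R\ln\dfrac5{\alpha R}$ | coefficient of last term optimal |

The first row is the main result. It needs no assumption on mixing or ergodicity. We also show that the delay bound of [3] holds without independence of the sources before and after the change, at the cost of one mixing time.

Section II sets up the model and recalls earlier results. Section III studies a repeated test before and after the change. Section IV proves the bounds and applies them to the test of [6], and Section V concludes.

## II. Preliminaries

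Let $(S_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal $\pi$. Let $(U_t)$ be i.i.d. and independent of the chain. A source is *driven by $P$* if
$$X_t=f(S_{t-1},S_t,U_t)\tag{1}$$
for a measurable $f$. A memoryless source needs one state, a Markov source of order $r$ has $S_t=X_{t-r+1}^t$, and hidden Markov sources are included. We may append independent uniform coordinates to $U_t$ for randomization. We write $\mathbb P,\mathbb E$ for the stationary law and $\mathbb P^x,\mathbb E^x$ for the law given $S_0=x$.

The *segment* $[s,t]$ is the list $(S_s,U_{s+1},S_{s+1},\dots,U_t,S_t)$. It generates the $\sigma$-field $\mathcal F_s^t$, and $\mathcal F_t$ denotes the whole past up to $t$. The chain is *reversible* if $(S_0,S_1)$ and $(S_1,S_0)$ have the same law. In that case every segment has the same law when read backwards, and $P$ is self-adjoint on $L^2(\pi)$. For any chain, with inner products in $L^2(\pi)$, put
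$$\mathcal E(\phi)=\langle\phi,\phi-P\phi\rangle=\tfrac12\,\mathbb E\big(\phi(S_1)-\phi(S_0)\big)^2.\tag{2}$$

A *test* is a stopping time $N\in\{1,2,\dots,\infty\}$ of $(\mathcal F_0^n)$. It has *level* $\alpha$ if $\mathbb P(N<\infty)\le\alpha$. Let $N_k$ be the same test applied to the data shifted by $k-1$. The associated detector is
$$N^*=\min_{k\ge1}\,(N_k+k-1).\tag{3}$$

Every randomized test based on $X_1,X_2,\dots$ is a test in this sense, so our lower bounds apply to it. Our extremal tests are based on the source $X_t=(S_{t-1},S_t)$. If only $X_t=S_t$ is observed, they can be run on $S_1,S_2,\dots$ instead. This keeps the level and adds exactly one to $\mathbb EN^*$.

For a finite irreducible chain let $T_x=\min\{t\ge0:S_t=x\}$, and define
$$\mathcal H(P)=\max_{x,y}\big(\mathbb E^yT_x-\mathbb ET_x\big).\tag{4}$$
This is the mixing time of Lovász and Winkler [13]. It equals the least mean length of a stopping rule that produces the law $\pi$ from the worst starting state.

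We use two standard facts [14, Ch. 2]. The mean return time to $x$ is $1/\pi(x)$. Also, for $x\ne y$,
$$\pi(x)\,\mathbb P^x(\text{the chain reaches $y$ before returning to $x$})=\frac1{\mathbb E^xT_y+\mathbb E^yT_x}.\tag{5}$$

### A. Previous Work

Let $E_0$ and $E_1$ denote expectation under the stationary pre-change source $\mu_0$ and post-change source $\mu_1$. With $E^{(\nu)}$ denoting expectation for a change at $\nu$, Lorden's delay of a detector $M$ is
$$\overline{E_1}(M)=\sup_{\nu\ge1}\operatorname{ess\,sup}E^{(\nu)}\big[(M-\nu+1)^+\mid X_1^{\nu-1}\big].\tag{6}$$

**Theorem 1 ([2], [3]; see [6, Theorem 3]):** Let $N$ be based on $X$ and have level $\alpha$ under $\mu_0$. If $\mu_0$ is memoryless, then $E_0N^*\ge1/\alpha$. For stationary, ergodic, mutually independent sources satisfying the mixing conditions of [3],
$$E_0N^*\ge\frac12\Big(1+\frac1\alpha\Big),\qquad\overline{E_1}(N^*)\le E_1N.\tag{7}$$

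We quote this theorem for comparison only.

**Modified CUSUM Test [6]:** Let $\hat\mu_0$ be the first-order Markov source fitted to a training sequence. Let $L$ be the length function of a universal code, satisfying Kraft's inequality at each block length. With logarithms to base 2, put
$$N=\inf\{n:-L(X_1^n)-\log\hat\mu_0(X_1^n)-n\lambda\ge\log\gamma\},\qquad M(\gamma)=N^*.\tag{8}$$
Thus the window $X_k^n$ carries the penalty $(n-k+1)\lambda$. The penalty is printed as $n\lambda$ in [6], but (8) is the form to which Theorem 1 applies.

## III. Repeated Tests For Markov Sources

### A. Minimal Rejection Intervals

Throughout, we write
$$h(x)=\mathbb E^xN^*,\qquad m=\mathbb EN^*=\langle h,1\rangle.\tag{9}$$

We first remove integrability questions. Append a uniform coordinate $U_t'$ to $U_t$. For $0<\epsilon<1$, let $N^\epsilon=1$ if $U_1'\le\epsilon$, and $N^\epsilon=N$ otherwise. Then $N^\epsilon$ has level $\alpha+\epsilon$, and
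$$(N^\epsilon)^*=N^*\wedge\min\{t\ge1:U_t'\le\epsilon\}\ \uparrow\ N^*\quad\text{as }\epsilon\downarrow0.\tag{10}$$
Call a test of this form *regular*. Our lower bounds are continuous in $\alpha$, so it suffices to prove them for regular tests. In Subsections A and B the test is regular and has level $\alpha$. In particular, $h\le1/\epsilon$ and $\mathbb P(N^*>n)\le(1-\epsilon)^n$.

Call $[s,t]$ a *rejection interval* if $N_{s+1}=t-s$. Let $\tau_s$ be the least $t$ for which $[s,t]$ contains a rejection interval. Then $\tau_0=N^*$, the sequence $\tau_s$ is nondecreasing, and $\mathbb E[\tau_s-s\mid\mathcal F_s]=h(S_s)$. For $s<t$ define
$$\Delta_s=\tau_{s+1}-\tau_s,\qquad A_{s,t}=\{\tau_s=t<\tau_{s+1}\}\in\mathcal F_s^t.\tag{11}$$
The event $A_{s,t}$ says that $[s,t]$ contains a rejection interval while $[s,t-1]$ and $[s+1,t]$ do not. For fixed $s$ these events are disjoint. Their union is $\{\Delta_s>0\}$, which is contained in $\{N_{s+1}<\infty\}$.

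We weight each such interval by the expected wait from its end to the end of the next one:
$$G_{s,t}=\mathbb E\big[\Delta_s\mathbf 1_{A_{s,t}}\mid\mathcal F_t\big],\qquad g_s=\sum_{t>s}G_{s,t}.\tag{12}$$
By the Markov property, $G_{s,t}$ is a function of the segment $[s,t]$. By stationarity, the same function serves for all segments of a given length. On $A_{s,t}$ we have $\Delta_s\le\tau_t-t$, so
$$0\le G_{s,t}\le h(S_t)\mathbf 1_{A_{s,t}},\qquad\|G_{0,n}\|_2\le\epsilon^{-1}(1-\epsilon)^{(n-1)/2}.\tag{13}$$
Finally, define the finite nonnegative quantities
$$k(x)=\mathbb E^xg_0,\qquad V=\mathbb Eg_0^2,\qquad W=\mathbb E\Big[g_0\sum_{0<s<\tau_0}g_s\Big].\tag{14}$$
The term $W$ measures overlaps. Identity (17) below is an analogue of the overlap equations for pattern waiting times [15], [16].

**Lemma 1:** We have
$$\mathbb Eg_0=1,\qquad\mathbb P(g_0>0)\le\alpha,\qquad V\ge1/\alpha,\tag{15}$$
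$$h-Ph=1-k\quad\pi\text{-a.e.},\tag{16}$$
$$\mathbb E\big[g_0\,h(S_{\tau_0})\big]=V+W.\tag{17}$$

*Proof:* By (12),
$$k(S_0)=\mathbb E[\tau_1-\tau_0\mid S_0]=1+Ph(S_0)-h(S_0).$$
This is (16), and integrating it gives $\mathbb Eg_0=1$. Since $g_0$ vanishes outside $\{N<\infty\}$, the Cauchy–Schwarz inequality gives $1\le\alpha V$.

On $A_{0,n}$ we have $\tau_n-n=\sum_{s=0}^{n-1}\Delta_s$. On the same event, $A_{s,t}$ with $s\ge0$ can occur only if $t\ge n$. For such $t$, the variable $G_{0,n}$ is $\mathcal F_t$-measurable. Hence
$$\mathbb E[G_{0,n}h(S_n)]=\mathbb E[G_{0,n}(\tau_n-n)]=\sum_{s=0}^{n-1}\sum_{t\ge n}\mathbb E\big[G_{0,n}\Delta_s\mathbf 1_{A_{s,t}}\big]=\sum_{s=0}^{n-1}\mathbb E[G_{0,n}\,g_s].$$
Summing over $n$ gives (17). ∎

### B. Behaviour Under Pre-change Distribution

The next lemma adapts Lorden's restarting argument by restarting only in states where $h$ is small.

**Lemma 2:** For every $a\ge0$,
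$$\pi(h\le a)\le\alpha a.\tag{18}$$

*Proof:* Let $B=\{h\le a\}$ and $v_0=0$. Let $u_j$ be the first time $t\ge v_{j-1}$ with $S_t\in B$, and let $v_j=\tau_{u_j}$. Both are infinite if there is no such time. Let $C_n$ be the number of $j$ with $u_j<n$.

Every visit to $B$ during $[0,n)$ lies in one of the disjoint intervals $[u_j,v_j)$ with $j\le C_n$. By the strong Markov property,
$$n\,\pi(B)\le\sum_j\mathbb E\big[\mathbf 1_{\{u_j<n\}}h(S_{u_j})\big]\le a\,\mathbb EC_n.$$
Each of these intervals contains an $s$ with $N_{s+1}<\infty$, and all but possibly the last lie in $[0,n)$. Therefore $\mathbb EC_n\le n\alpha+1$. Divide by $n$ and let $n\to\infty$. ∎

We now come to the main step for reversible chains. Let $\bar G_{s,t}$ be the function $G_{s,t}$ evaluated on the segment $[s,t]$ read backwards, and put
$$\bar V=\sum_{n\ge1}\mathbb E\big[G_{0,n}\bar G_{0,n}\big].\tag{19}$$
If the chain is reversible, then $0\le\bar V\le V$ by the Cauchy–Schwarz inequality. The following lemma limits how much a function of the state can change, on average, across a minimal rejection interval. The resolvent form in its proof is familiar from Kipnis and Varadhan [17].

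**Lemma 3:** Let the chain be reversible. For bounded $\phi$, put
$$J(\phi)=\mathbb E\big[g_0\big(\phi(S_{\tau_0})-\phi(S_0)\big)\big].$$
Then
$$J(\phi)^2\le(V-\bar V+2W)\,\mathcal E(\phi).\tag{20}$$

*Proof:* For an interval $I=[s,t]$ with $s<t$, let $c(I)$ be its midpoint and let $D_I=G_{s,t}-\bar G_{s,t}$. Put $d_n(x)=\mathbb E^xD_{[0,n]}$. Reading the segment $[0,n]$ backwards preserves its law, exchanges $S_0$ with $S_n$, and changes the sign of $D_{[0,n]}$. Hence
$$\mathbb E\big[D_{[0,n]}\mid S_n\big]=-d_n(S_n),\qquad\sum_{n\ge1}\langle d_n,\phi\rangle=-J(\phi).\tag{21}$$

Fix $0<z<1$. The kernel $z^{|u-v|}$ is positive semidefinite on $\mathbb R$. Therefore
$$\sum_{I,I'}z^{|c(I)-c(I')|}\,\mathbb E[D_ID_{I'}]\ge0\tag{22}$$
when $I$ and $I'$ range over the intervals with left end in $\{1,\dots,\ell\}$.

Divide by $\ell$ and let $\ell\to\infty$. By stationarity, (22) then holds with the sum taken over all ordered pairs of intervals modulo a common translation. Dominated convergence applies because this sum, taken in absolute values, is at most $\frac2{1-z}\big(\sum_n\|D_{[0,n]}\|_2\big)^2$, which is finite by (13). We split the pairs into three kinds.

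*Equal intervals.* These contribute $\sum_n\mathbb ED_{[0,n]}^2=2V-2\bar V$.

*Distinct intervals sharing at least one step.* Since $G$ and $\bar G$ are nonnegative,
$$z^{|c(I)-c(I')|}D_ID_{I'}\le G_IG_{I'}+\bar G_I\bar G_{I'}.$$
The product $G_IG_{I'}$ vanishes when the left ends agree. So the sum of $\mathbb E[G_IG_{I'}]$ over these pairs is
$$2\sum_n\sum_{0<s<n}\mathbb E[G_{0,n}\,g_s]=2W.$$
Reversing time permutes these pairs and turns $\bar G$ into $G$. Hence the sum of $\mathbb E[\bar G_I\bar G_{I'}]$ is also $2W$. The total contribution is at most $4W$.

*Intervals sharing no step.* Up to order, these are $I=[0,n]$ and $I'=[n+j,n+j+n']$ with $j\ge0$. Their weight is $z^{n/2+j+n'/2}$. By the Markov property and (21),
$$\mathbb E[D_ID_{I'}]=\mathbb E\big[D_I\,(P^jd_{n'})(S_n)\big]=-\langle d_n,P^jd_{n'}\rangle.$$
With $b_z=\sum_nz^{n/2}d_n$, these pairs contribute exactly $-2\langle b_z,(1-zP)^{-1}b_z\rangle$.

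Substituting the three contributions in (22) gives
$$\langle b_z,(1-zP)^{-1}b_z\rangle\le V-\bar V+2W.\tag{23}$$
The operator $1-zP$ is self-adjoint and positive definite, so the Cauchy–Schwarz inequality yields
$$\langle b_z,\phi\rangle^2\le(V-\bar V+2W)\,\langle\phi,(1-zP)\phi\rangle.$$
Let $z\uparrow1$ and use (21). ∎

### C. Behaviour Under Post-change Distribution

If the sources are not independent, the post-change chain need not start from its stationary law. The next lemma bounds the effect of the starting state.

**Lemma 4:** For a finite irreducible chain and any test,
$$\max_yh(y)\le m+\mathcal H(P).\tag{24}$$

*Proof:* By (10) and monotone convergence, we may assume that the test is regular. Let $u_x(y)=\mathbb E^yT_x$. A first-step decomposition and the return time formula give
$$u_x-Pu_x=1-\mathbf 1_{\{x\}}/\pi(x).$$
By (15), the weights $\pi(x)k(x)$ form a probability distribution. Thus $u=\sum_x\pi(x)k(x)u_x$ satisfies $u-Pu=1-k$. By (16) and irreducibility, $h-u$ is constant. Therefore
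$$h(y)-m=\sum_x\pi(x)k(x)\big(\mathbb E^yT_x-\mathbb ET_x\big)\le\mathcal H(P).\qquad∎$$

**Theorem 2:** Suppose that after a change at $\nu$ the samples are driven by a finite irreducible chain $P_1$. Its initial state $S_{\nu-1}$ may depend on the earlier samples in any way, and the later samples depend on the earlier ones only through this state. Then every test based on $X$ satisfies
$$\overline{E_1}(N^*)\le E_1N+\mathcal H(P_1).\tag{25}$$

*Proof:* The variable $(N^*-\nu+1)^+$ is at most the detector (3) applied to $X_\nu,X_{\nu+1},\dots$. Condition on the earlier samples and on $S_{\nu-1}$. By Lemma 4, this restarted detector has conditional mean at most $E_1N^*+\mathcal H(P_1)$. Finally, $N^*\le N$. ∎

## IV. Performance Bounds

In this section the stationary source is the pre-change source, so $\mathbb EN^*=E_0N^*$ is the mean time to false alarm. The test $N$ has level $\alpha$. In proving lower bounds we take it to be regular.

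**Theorem 3:** If the source is driven by a reversible chain, then
$$\mathbb EN^*\ge\frac3{4\alpha}.\tag{26}$$
For each $\alpha\le\frac12$, equality holds for a test on a two-state chain.

Suppose in addition that, for every $n$, the event $\{N^*\le n\}$ is unchanged when the segment $[0,n]$ is read backwards. Then $\mathbb EN^*\ge1/\alpha$.

*Proof:* Take the inner product of (16) with $h$ and use (17). This gives
$$m=\mathcal E(h)+\mathbb E[g_0h(S_0)]=\mathcal E(h)-J(h)+V+W.\tag{27}$$
Lemma 3 and the inequality $\sqrt{ab}\le a+b/4$ give
$$J(h)\le\mathcal E(h)+\tfrac14(V-\bar V+2W).$$
Hence
$$m\ge\tfrac34V+\tfrac14\bar V+\tfrac12W.\tag{28}$$
Now (26) follows from $V\ge1/\alpha$.

For equality, let the chain on $\{0,1\}$ switch state with probability $2\alpha$. Put $N=1$ if $(S_0,S_1)=(0,1)$, and $N=\infty$ otherwise. The level is $\alpha$, while $h(0)=1/(2\alpha)$ and $h(1)=1/\alpha$. Thus $m=3/(4\alpha)$.

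Under the additional hypothesis, which is preserved by (10), each $A_{0,n}$ is unchanged by reversal. So the variable $\frac12\sum_n(G_{0,n}+\bar G_{0,n})$ vanishes outside $\bigcup_nA_{0,n}$, an event of probability at most $\alpha$. Its mean is $1$ and its second moment is $\frac12(V+\bar V)$. The Cauchy–Schwarz inequality gives $\frac12(V+\bar V)\ge1/\alpha$. Since $\bar V\le V$, (28) gives $m\ge\frac12(V+\bar V)$. ∎

*Remark:* It is the driving chain that must be reversible. Let $X_t$ move round a cycle of $K\ge3$ points at unit speed, reversing direction with probability $\delta$ at each step. This is a second-order Markov source whose stationary law is invariant under time reversal. The test that stops at once if $X_1=0$, and never otherwise, has level $\alpha=1/K$. As $\delta\to0$, $\mathbb EN^*$ tends to $(K+1)/2$, which is the bound in (7).

**Theorem 4:** If the source is driven by a chain with stationary law $\pi$, then
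$$\mathbb EN^*\ge\frac{1+\sum_x\pi(x)^2}{2\alpha},\tag{29}$$
where the sum runs over the atoms of $\pi$. In particular, for $K$ states,
$$\mathbb EN^*\ge\frac{K+1}{2K\alpha}.\tag{30}$$
For every positive $\pi$ on a finite set and every $\alpha\le\min_x\pi(x)$, some chain and test attain (29).

*Proof:* Let $S$ and $S'$ be independent with law $\pi$. Apply Lemma 2 with $a=h(S)$ and take expectations:
$$\alpha m\ge\mathbb P\big(h(S')\le h(S)\big)=\tfrac12+\tfrac12\mathbb P\big(h(S')=h(S)\big)\ge\tfrac12+\tfrac12\sum_x\pi(x)^2.$$
For $K$ states, $\sum_x\pi(x)^2\ge1/K$.

For equality with $K\ge2$, let the chain on $\{1,\dots,K\}$ move from $i$ to $i+1$ modulo $K$ with probability $\alpha/\pi(i)$, and stay otherwise. Its stationary law is $\pi$. Put $N=1$ if $(S_0,S_1)=(K,1)$, and $N=\infty$ otherwise. The level is $\alpha$ and $h(i)=\sum_{j\ge i}\pi(j)/\alpha$, which gives equality in (29). For $K=1$, stop at once with probability $\alpha$, and never otherwise. ∎

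Thus (30) joins the two false alarm bounds of Theorem 1. It is Lorden's bound at $K=1$, and it coincides with the bound of Bansal and Papantoni-Kazakos at $K=1/\alpha$.

The extremal chains above depend on $\alpha$. For a fixed chain the loss is only additive, and it can be found exactly.

**Theorem 5:** Let $P$ be finite and irreducible, with at least two states. Then
$$\mathbb EN^*\ge\frac1\alpha-\mathcal H(P).\tag{31}$$
Let $(x,y)$ attain the maximum in (4), and put $\kappa=\mathbb E^xT_y+\mathbb E^yT_x$. For every $\alpha\le1/\kappa$,
$$\min_{N\text{ of level }\alpha}\mathbb EN^*=\frac1\alpha-\mathcal H(P).\tag{32}$$

*Proof:* Lemma 2 with $a=\max h$ gives $\max h\ge1/\alpha$. Lemma 4 then gives (31).

The expression in (4) has mean zero when $y$ has law $\pi$, and it is negative at $y=x$. So a maximizing pair has $x\ne y$. Put $N=T_y$ if all of the following hold, and $N=\infty$ otherwise:

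- $S_0=x$;
- the chain reaches $y$ before returning to $x$;
- an independent coin carried by $U_1$, with success probability $\alpha\kappa$, succeeds.

By (5), the level is $\alpha$.

The detector stops at the end of the first passage from $x$ to $y$ whose coin succeeds. The first passage ends at mean time $\mathbb ET_x+\mathbb E^xT_y$, and each later one adds $\kappa$ on average. The number of passages needed is geometric with mean $1/(\alpha\kappa)$, and is independent of the chain. Hence
$$\mathbb EN^*=\mathbb ET_x+\mathbb E^xT_y+\Big(\frac1{\alpha\kappa}-1\Big)\kappa=\frac1\alpha-\big(\mathbb E^yT_x-\mathbb ET_x\big).\qquad∎$$

On an infinite state space the mixing time from the worst state may be infinite, as it is for a Gaussian autoregression. A spectral gap still makes the loss of lower order. The proof uses the principle that a Poincaré inequality forces exponential tails [18]. The example joins a winning streak chain to its time reversal (see [19]).

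**Theorem 6:** Suppose that $\operatorname{Var}_\pi\phi\le R\,\mathcal E(\phi)$ for all bounded $\phi$, where $0<R<1/\alpha$. The chain need not be reversible. Then
$$\mathbb EN^*\ge\frac1\alpha-R\ln\frac5{\alpha R}.\tag{33}$$
The statement becomes false if the last term is multiplied by any constant less than $1$.

*Proof:* We may assume $m\le1/\alpha$. For $0\le a<1/\alpha$ put
$$\phi_a=(h-a)^+,\qquad\psi(a)=\langle\phi_a,1\rangle,\qquad Q(a)=\langle\phi_a,\phi_a\rangle.$$
Then $Q'=-2\psi$ and $\psi(0)=m$. By (16), $P\phi_a\ge Ph-a\ge h-a-1$. Thus $\mathcal E(\phi_a)\le\psi(a)$, and the Poincaré inequality gives
$$Q\le\psi^2+R\psi.\tag{34}$$
By Lemma 2,
$$Q(a)=2\int_a^\infty(b-a)\,\pi(h>b)\,db\ge\frac\alpha3\Big(\frac1\alpha-a\Big)^3>0.\tag{35}$$

Define $w(a)>0$ by $w^2+Rw=Q$. By (34), $w\le\psi$, so $(2w+R)w'=-2\psi\le-2w$. It follows that
$$F(a)=a+w(a)+\tfrac R2\ln w(a)$$
is nonincreasing. Since $w(0)\le m\le1/\alpha$, we have $F(0)\le m+\frac R2\ln\frac1\alpha$. Since $w\ge\frac R2\ln(1+w/R)$, we also have $F(a)\ge a+\frac R2\ln(Q(a)/R)$. Taking $a=1/\alpha-R$ and using (35),
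$$m+\frac R2\ln\frac1\alpha\ge\frac1\alpha-R+\frac R2\ln\frac{\alpha R^2}3.$$
This gives (33), because $e\sqrt3<5$.

For sharpness, fix $0<p<1$ and list the states as
$$-1,-2,\dots,-\ell,\ \ell,\ell-1,\dots,1,\ 0.$$
The transitions are as follows.

- A negative state moves to the next state in the list with probability $p$, and otherwise to $0$.
- A positive state always moves to the next state in the list.
- State $0$ moves to $-1$ with probability $p/2$, moves to $i\in\{1,\dots,\ell\}$ with probability $(1-p)p^i/2$, and otherwise stays.

The stationary law is $\pi(0)=2c$ and $\pi(\pm i)=cp^i$, where $c$ tends to a positive limit as $\ell\to\infty$. Each $x\ne0$ has a transition to or from $0$ of stationary probability $(1-p)\pi(x)$. By (2),
$$\mathcal E(\phi)\ge\frac{1-p}2\sum_x\pi(x)\big(\phi(x)-\phi(0)\big)^2\ge\frac{1-p}2\operatorname{Var}_\pi\phi.$$
So we may take $R=2/(1-p)$.

Put $N=1$ if $(S_0,S_1)=(-\ell,\ell)$, and $N=\infty$ otherwise. The level is $\alpha=cp^{\ell+1}$. The return time formula for the chain of pairs gives $h(\ell)=1/\alpha$. Hence $h(i)=1/\alpha-\ell+i$ for $0\le i\le\ell$. For $1\le i\le\ell$,
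$$h(-i)\le\frac1{1-p}+(1-p^{\ell+1-i})\,h(0),\qquad\pi(-i)\,p^{\ell+1-i}=\alpha.$$
Averaging over $\pi$ gives, as $\ell\to\infty$,
$$m\le(1-\alpha\ell)\,h(0)+O(1)=\frac1\alpha-2\ell+O(1).$$
Therefore
$$\liminf_{\ell\to\infty}\frac{1/\alpha-m}{R\ln\big(5/(\alpha R)\big)}\ge\frac{1-p}{\ln(1/p)},$$
and the right side tends to $1$ as $p\uparrow1$. ∎

We finally return to the Modified CUSUM Test (8). Let $\mu_0$ and $\mu_1$ be stationary first-order Markov sources on a finite alphabet, with irreducible kernels $P_0$ and $P_1$. Let the training sequence $x_1^{n_0}$ be independent of the monitored samples. Put
$$\beta_1=\max\frac{\mu_0(a\mid b)}{\hat\mu_0(a\mid b)},\qquad\beta_2=\max\frac{\mu_0(b)}{\hat\mu_0(b)},$$
where the maxima run over the transitions and symbols possible under $\mu_0$.

**Corollary 1:** Suppose that $\beta_1<2^\lambda$ and $\beta_2<\infty$, and let $\Gamma=\gamma(2^\lambda-\beta_1)/\beta_2$. Then
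$$E_0\big(M(\gamma)\mid x_1^{n_0}\big)\ge\Gamma-\mathcal H(P_0).\tag{36}$$
If $P_0$ is reversible, the left side is also at least $3\Gamma/4$. Moreover, even if the post-change chain continues from the last pre-change symbol,
$$\overline{E_1}\big(M(\gamma)\mid x_1^{n_0}\big)\le E_1\big(N\mid x_1^{n_0}\big)+\mathcal H(P_1).\tag{37}$$

*Proof:* We bound the level by the Kraft argument of [4]–[6]. If $N$ stops at $n$ on the string $y_1^n$, then
$$\mu_0(y_1^n)\le\beta_2\beta_1^{n-1}\hat\mu_0(y_1^n)\le\gamma^{-1}\beta_2\beta_1^{n-1}2^{-n\lambda}2^{-L(y_1^n)}.$$
Summing over such strings and over $n$ shows that $N$ has level $1/\Gamma$. Now apply Theorems 5, 3 and 2. ∎

For the same test, (7) gives only $(\Gamma+1)/2$. So (36) asymptotically doubles the false alarm guarantee without changing the test. The first-order delay is unaffected.

## V. Conclusion and Future Work

We have determined how much Markov memory can reduce the mean time to false alarm of a repeated test. At most a quarter of Lorden's bound is lost for a reversible chain, and at most a fraction $(K-1)/(2K)$ for a chain with $K$ states. For a fixed finite chain and small $\alpha$, the worst loss is exactly its mixing time.

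Two questions remain open. First, (30) applies to Markov sources of order $r$ on $q$ letters with $K=q^r$, but our extremal chain is not of this form when $r\ge2$. We do not know the best constant for that class. Second, one may ask how the constant falls from $\frac34$ to $\frac12$ as the chain departs from reversibility. For single transitions, Pietzonka and Coghi [12] describe such a trade-off in terms of entropy production. We do not know whether it extends to arbitrary tests.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[3] R. K. Bansal and P. Papantoni-Kazakos, "An algorithm for detecting a change in a stochastic process," *IEEE Trans. Inf. Theory*, vol. 32, pp. 227–235, 1986.

[4] T. Jacob and R. K. Bansal, "Sequential change detection based on universal compression algorithms," in *Proc. IEEE ISIT*, 2008, pp. 1108–1112.

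[5] V. Malik and R. K. Bansal, "Sequential change detection through empirical distribution and universal codes," arXiv:2112.07549.

[6] A. B. Gulaguli, S. Singh and R. K. Bansal, "Sequential change detection under Markov setup with unknown pre-change and post-change distributions," arXiv:2510.26204, 2025.

[7] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2917–2929, 1998.

[8] J. Shin, A. Ramdas and A. Rinaldo, "E-detectors: a nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, vol. 2, 2024.

[9] C.-D. Fuh, "SPRT and CUSUM in hidden Markov models," *Ann. Statist.*, vol. 31, pp. 942–977, 2003.

[10] A. Ramdas, "Why ARL control (alone) can be meaningless in sequential change detection, and a fix," arXiv:2612.19498, 2026.

[11] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, pp. 467–473, 1987.

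[12] P. Pietzonka and F. Coghi, "Thermodynamic cost for precision of general counting observables," arXiv:2305.15392.

[13] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains," in *Proc. ACM STOC*, 1995, pp. 76–82.

[14] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, online monograph, 2002.

[15] S.-Y. R. Li, "A martingale approach to the study of occurrence of sequence patterns in repeated experiments," *Ann. Probab.*, vol. 8, pp. 1171–1176, 1980.

[16] L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory Ser. A*, vol. 30, pp. 183–208, 1981.

[17] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, pp. 1–19, 1986.

[18] M. Gromov and V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, vol. 105, pp. 843–854, 1983.

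[19] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
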